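\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ad}{\operatorname{ad}}

\title{A RELAY CONSTRUCTION OF STEPWISE CONTROLS\\
FOR SINGLE INPUT NONLINEAR SYSTEMS OF SPECIAL FORM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems $\dot x=a(x)+B(x)\beta(x,u)$ with a scalar control which a global change of variables splits into chains of integrators. For each chain two feedbacks, continuous outside the origin, are given. They keep the preceding chains at rest and make the highest derivative of the current chain uniformly positive and uniformly negative, respectively. A theorem of Korobov, Sklyar and Skoryk asserts, under an additional condition on sliding motions, that every point can then be brought to the origin in finite time. The assertion needs one proviso: the chains awaiting their turn must not escape to infinity in finite time. The original proof uses this tacitly, and we show by an example that the theorem fails without it. With the proviso made explicit, we give an elementary proof based on the Leibniz rule and a relay with hysteresis. It uses no controllability function, no differential inclusions and no condition on sliding motions.
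\end{abstract}

\noindent{\bf Key words.} Nonlinear control system, controllability, stepwise control, relay, hysteresis

\smallskip
\noindent{\bf AMS subject classifications.} 93B05, 93C10

\section{Introduction}

A single control can govern several independent equations if it enters them nonlinearly, since it may act on one equation while taking values to which the others do not respond. Korobov, Sklyar and Skoryk \cite{KSS} developed this observation for systems
\begin{equation}\label{sys}
\dot x=a(x)+\sum_{j=1}^m b_j(x)\beta_j(x,u),\qquad x\in\R^n,\quad u\in\R,
\end{equation}
that are equivalent to $m$ coupled equations $y_i^{(n_i)}=H_i(z,u)$. Here $z$ lists the functions $y_i$ and their derivatives of orders less than $n_i$. The equations are brought to rest one after another. On the $i$-th step one has two feedbacks $u_i^\pm(z)$ which do not disturb the equations already at rest and give $y_i^{(n_i)}\ge d_i$ and $y_i^{(n_i)}\le-d_i$, respectively, where $d_i>0$. The main result of that paper \cite[Theorem 4.1]{KSS} is the $0$-controllability of \eqref{sys} from every point.

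The difficulty lies in a single step. A variable $y$ and its first $k-1$ derivatives must be made to vanish simultaneously, although $y^{(k)}$ can only be chosen from two state-dependent values for which no upper bound is given.

Our idea is to reduce this to keeping one scalar quantity small. Let us explain it for $k=2$. For large $T$ there is a cubic polynomial $r$ with the same initial data as $y$ such that $r(T)=\dot r(T)=0$ and $|\ddot r|\le d/2$ on $[0,T]$. Write $y=r+(T-t)^2\eta$ and put $\sigma=\dot\eta$. Then $\eta(0)=\sigma(0)=0$ and
$$\ddot y=(T-t)^2\dot\sigma+\bigl[\ddot r-4(T-t)\sigma+2\eta\bigr].$$
As long as $|\sigma|\le\varepsilon$, the bracket is at most $d/2+6\varepsilon T$ in absolute value, which is less than $d$ for small $\varepsilon$. Hence $\dot\sigma$ has the sign of $\ddot y$, and this sign is ours to choose. We keep $|\sigma|\le\varepsilon$ by changing the feedback whenever $\sigma$ reaches $\pm\varepsilon$. Then $\eta$ and $\dot\eta$ stay bounded, so $y$ and $\dot y$ tend to zero as $t\to T$. The same argument works for every $k$.

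In \cite{KSS} the step is carried out by the controllability function method of Korobov \cite{K}. It involves a function defined implicitly through the inverse of a weighted Gramian, an extremal problem to bound the associated feedback, and a matrix identity to differentiate this function along the motion. Solutions are taken in the sense of Filippov \cite{F}, and a separate hypothesis, condition (iv) of \cite[Corollary 3.3]{KSS}, deals with motion along the discontinuity surface. We need none of this. Our control depends on time and on the position of the relay, so we prove the controllability theorem without constructing the stationary feedbacks of \cite{KSS}.

The statement of \cite[Theorem 4.1]{KSS} requires a correction. While the $i$-th equation is being treated, its hypotheses do not prevent the later variables from blowing up. Subsection~\ref{counter} gives a system that satisfies all of them and is not $0$-controllable. Our Theorem~\ref{main} shows, with no added hypothesis, that such a blow-up is the only way in which the relay construction can fail. When it is excluded, the system is $0$-controllable.

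The ingredients of the construction are known in other settings. A polynomial transient is used by Levant and Alelishvili \cite{LA}, who follow it by means of a high-order sliding mode controller; for such controllers see also \cite{DLL}. Division of the state by a power of $T-t$ is the basic device of the prescribed-time regulation of Song, Wang, Holloway and Krstic \cite{SWHK}; a related funnel controller is due to Lanza \cite{La}. These two controllers use a continuous range of input values. Liberzon and Trenn \cite{LT1,LT2} keep a tracking error within prescribed bounds by a two-valued switching controller; see also \cite[Section 4.2]{BIR}. Our contribution is to combine these devices so that one relay gives exact arrival at zero. No result of these papers is used in the proof.

Section~\ref{map} states the assumptions on \eqref{sys} and derives its special form. Section~\ref{sub} carries out one step. The theorem is proved in Section~\ref{res}, and Section~\ref{ex} contains examples.

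\section{Mappability on a system of special form}\label{map}

The assumptions of this section are those of \cite[Section 2]{KSS}. Let $a,b_1,\dots,b_m\in C^n$, $\beta\in C^1$, $a(0)=0$ and $\beta(0,0)=0$. We write $L_g\psi=\psi_xg$, $[a,g]=g_xa-a_xg$, $\ad_a^0g=g$ and $\ad_a^{k+1}g=[a,\ad_a^kg]$. Put
$$q_{km+j}=\ad_a^kb_j,\qquad 0\le k\le n-1,\quad 1\le j\le m .$$
For each $l$ the rank of $(q_1(x),\dots,q_l(x))$ is assumed to be independent of $x$. It equals $m$ for $l=m$ and $n$ for $l=nm$.

Call $q_l$ \emph{retained} if it is not in the span of its predecessors. Any other $q_l$ is a combination $\sum_{s<l}c_sq_s$ of retained fields, with $c_s\in C^1$ by Cramer's rule. If $l+m\le nm$, then $q_{l+m}=\sum_{s<l}\bigl((L_ac_s)q_s+c_sq_{s+m}\bigr)$ is not retained either. Thus the retained fields are $\ad_a^kb_j$, $0\le k<n_j$, for some positive integers with $n_1+\dots+n_m=n$.

We assume that there are functions $\varphi_1,\dots,\varphi_m\in C^2$, vanishing at the origin, such that:
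\begin{itemize}
\item[(a)] $(\varphi_i)_x\ad_a^kb_j=0$ for all $i,j$ and $0\le k\le\min\{n_i-2,n_j-1\}$, while $(\varphi_i)_x\ad_a^{n_i-1}b_i\ne0$ everywhere;
\item[(b)] the map $z=L(x)$ given by
$$z=(z^1,\dots,z^m),\qquad z^i=\bigl(\varphi_i,L_a\varphi_i,\dots,L_a^{n_i-1}\varphi_i\bigr)(x),$$
is a non-singular $C^2$ change of variables in $\R^n$.
\end{itemize}
In (b) we mean a diffeomorphism of $\R^n$ onto itself. This is implicit in \cite{KSS}, where the functions $H_i$ below are defined on the whole space by means of $L^{-1}$. Note that $L(0)=0$. The next computation is standard \cite{I}.

\begin{lemma}\label{form}
In the variables $z$ the system \eqref{sys} becomes
\begin{equation}\label{chain}
z^i=\bigl(y_i,\dot y_i,\dots,y_i^{(n_i-1)}\bigr),\qquad y_i^{(n_i)}=H_i(z,u),\qquad i=1,\dots,m,
\end{equation}
where $H_i$ is the continuous function
$$H_i(z,u)=L_a^{n_i}\varphi_i(x)+\sum_{j=1}^m\beta_j(x,u)L_{b_j}L_a^{n_i-1}\varphi_i(x),\qquad x=L^{-1}(z).$$
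\end{lemma}

\begin{proof}
We claim that $(L_a^l\varphi_i)_x\ad_a^kb_j=0$ whenever $k+l\le n_i-2$. For $l=0$ this follows from (a), because $\ad_a^kb_j$ is a combination of retained fields of order at most $k$. The identity $L_gL_a\psi=L_aL_g\psi-L_{[a,g]}\psi$ gives the passage from $l$ to $l+1$. Taking $k=0$, we see that the derivative of $L_a^l\varphi_i$ along \eqref{sys} is $L_a^{l+1}\varphi_i$ for $l\le n_i-2$. For $l=n_i-1$ it is $H_i$.
\end{proof}

We abbreviate \eqref{chain} as $\dot z=F(z,u)$.

\section{Controllability to a subspace}\label{sub}

\subsection{A switching function for a chain of integrators}

At a switching time all derivatives are taken from the right.

\begin{lemma}\label{switch}
Let $k\ge1$, $d>0$ and $\xi=(\xi_0,\dots,\xi_{k-1})\in\R^k$. There are numbers $T,\varepsilon,C>0$ and a continuous function $\Sigma$ on $[0,T)\times\R^k$, with $\Sigma(0,\xi)=0$, that have the following property.

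Let $y\in C^{k-1}[0,\tau)$, $\tau\le T$, be piecewise $C^k$, and let $Y=(y,\dots,y^{(k-1)})$ satisfy $Y(0)=\xi$. Put $\sigma(t)=\Sigma(t,Y(t))$. If $t<\tau$ and $|\sigma|\le\varepsilon$ on $[0,t]$, then
\begin{equation}\label{est}
\|Y(t)\|\le C(T-t),\qquad \bigl|y^{(k)}(t)-(T-t)^k\dot\sigma(t)\bigr|<d .
\end{equation}
\end{lemma}

\begin{proof}
Take polynomials $p_0,\dots,p_{k-1}$ with $p_j^{(l)}(0)=\delta_{jl}$ and $p_j^{(l)}(1)=0$ for $l<k$, and put
\begin{equation}\label{ref}
r(t)=\sum_{j=0}^{k-1}\xi_jT^jp_j(t/T).
\end{equation}
Then $r^{(l)}(0)=\xi_l$ and $r^{(l)}(T)=0$ for $l<k$. Since $r^{(k)}=O(1/T)$ uniformly on $[0,T]$, we can fix $T$ so that $|r^{(k)}|\le d/2$ there.

Let $\eta=(y-r)/(T-t)^k$. The Leibniz rule expresses $\eta^{(k-1)}(t)$ as a continuous function of $t$ and $Y(t)$. This function is $\Sigma$, so that $\sigma=\eta^{(k-1)}$. We have $\eta^{(j)}(0)=0$ for $j<k$. Hence the bound $|\sigma|\le\varepsilon$ on $[0,t]$ gives, by integration,
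$$|\eta^{(j)}(t)|\le\varepsilon T^{k-1-j},\qquad j<k.$$
Differentiating $y=r+(T-t)^k\eta$, we get
$$y^{(l)}=r^{(l)}+\sum_{j=0}^lc_{lj}(T-t)^{k-l+j}\eta^{(j)},\qquad 0\le l\le k,$$
where the constants $c_{lj}$ depend only on $k,l,j$, and $c_{ll}=1$. For $l<k$ every term on the right is $O(T-t)$, which proves the first inequality in \eqref{est}. For $l=k$ we obtain
$$\bigl|y^{(k)}-(T-t)^k\dot\sigma\bigr|\le\frac d2+\varepsilon T^{k-1}\sum_{j<k}|c_{kj}|,$$
and this is less than $d$ if $\varepsilon$ is small enough.
\end{proof}

\subsection{Transfer to the next subspace}

Let $E_i=\{z\in\R^n: z^1=0,\dots,z^{i-1}=0\}$, so that $E_1=\R^n$ and $E_{m+1}=\{0\}$. Fix $i\le m$. Suppose that two functions $u_i^\pm$ and a number $d_i>0$ satisfy, on $E_i\setminus\{0\}$, the conditions
\begin{itemize}
\item[(i)] $u_i^+$ and $u_i^-$ are continuous;
\item[(ii)] $H_j(z,u_i^\pm(z))=0$ for $j<i$;
\item[(iii)] $H_i(z,u_i^+(z))\ge d_i$ and $H_i(z,u_i^-(z))\le-d_i$.
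\end{itemize}
These are the first three conditions of \cite[Corollary 3.3]{KSS}, with the Lipschitz condition relaxed to continuity.

By (i) and (ii), $F_i^\pm(z)=F(z,u_i^\pm(z))$ are continuous vector fields on $E_i\setminus\{0\}$ with values in $E_i$. A \emph{switched trajectory of step $i$} is a continuous curve $z:[0,\tau)\to E_i\setminus\{0\}$ which on each segment $[0,t]$ consists of finitely many arcs of these two fields. We say that it \emph{escapes} if $\tau<\infty$, the block $z^i(t)$ is bounded, and $\|z(t)\|\to\infty$ as $t\to\tau$.

We use Peano's theorem in the following form \cite[Chapter II]{H}. An equation with a continuous right-hand side on an open set has, through each point, a solution that cannot be continued to the right. The graph of such a solution does not converge to a point of the set at its right end.

\begin{lemma}\label{step}
Under conditions {\rm(i)--(iii)}, from each point $z_0\in E_i\setminus\{0\}$ there starts a switched trajectory of step $i$ that either tends to a point of $E_{i+1}$ in finite time or escapes.
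\end{lemma}

\begin{proof}
Apply Lemma~\ref{switch} with $k=n_i$, $d=d_i$ and $\xi=z_0^i$, and put $\sigma(t)=\Sigma(t,z^i(t))$. We take non-continuable solutions in the region $t<T$, $z\in E_i\setminus\{0\}$, and join them by the following rule:
\begin{center}
follow $F_i^+$ until $\sigma=\varepsilon$, then $F_i^-$ until $\sigma=-\varepsilon$, then $F_i^+$ again, and so on.
\end{center}
If $|\sigma|\le\varepsilon$ on $[0,t]$, then (iii) and \eqref{est} give $\dot\sigma(t)>0$ on an arc of $F_i^+$ and $\dot\sigma(t)<0$ on an arc of $F_i^-$. So on each arc $\sigma$ moves towards the level at which that arc is stopped, and it never leaves $[-\varepsilon,\varepsilon]$. The arcs, finite or infinite in number, form a switched trajectory on some interval $[0,\tau)$, $\tau\le T$. By \eqref{est},
\begin{equation}\label{decay}
\|z^i(t)\|\le C(T-t),\qquad 0\le t<\tau .
\end{equation}

If $\|z(t)\|$ tends to $0$ or to $\infty$ as $t\to\tau$, we are done. Otherwise, by continuity, $z(t)$ has a limit point $p\in E_i\setminus\{0\}$. Both fields are bounded by some $M$ in the ball of $E_i$ with center $p$ and radius $\|p\|/2$. Choose $t$ with $\|z(t)-p\|+M(\tau-t)<\|p\|/2$. After this moment the trajectory has no time to leave the ball. It is therefore Lipschitz on $[t,\tau)$, and so it converges to $p$.

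Suppose that $\tau<T$. Then $\sigma$ has a limit at $\tau$. Since it takes the values $\varepsilon$ and $-\varepsilon$ alternately at the switching times, there are only finitely many arcs. The last one is a non-continuable solution whose graph converges to the point $(\tau,p)$ of the region, which is impossible. Hence $\tau=T$, and \eqref{decay} gives $p\in E_{i+1}$.
\end{proof}

\section{Main result}\label{res}

A control \emph{transfers} $x_0$ to the origin in time $T$ if it is measurable and locally bounded on $[0,T)$ and the corresponding absolutely continuous solution of \eqref{sys} with $x(0)=x_0$ tends to $0$ as $t\to T$.

\begin{theorem}\label{main}
Let the system \eqref{sys} satisfy the assumptions of Section~\ref{map}. Suppose that for each $i=1,\dots,m$ there are functions $u_i^\pm$ satisfying {\rm(i)--(iii)}. Then for every $x_0\in\R^n$ the successive application of Lemma~\ref{step} either transfers $x_0$ to the origin in finite time, or produces an escaping trajectory on some step $i<m$.

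In particular, suppose that
\begin{itemize}
\item[\rm(E)] no switched trajectory of a step $i<m$ escapes.
\end{itemize}
Then the system \eqref{sys} is $0$-controllable from every point in finite time, by a control which on the $i$-th step takes only the values $u_i^\pm(z(t))$.
\end{theorem}

\begin{proof}
By Lemma~\ref{form} we may work with \eqref{chain}, starting at $L(x_0)\in E_1$. We stop as soon as the origin is reached. For $i=1,\dots,m$ in turn, Lemma~\ref{step} leads from the current point of $E_i$ to a point of $E_{i+1}$ in finite time, unless the trajectory escapes. It cannot escape for $i=m$, since $\|z\|=\|z^m\|$ on $E_m$. So if there is no escape for $i<m$, we arrive at $E_{m+1}=\{0\}$ at some finite time $T$.

Put $u(t)=u_i^\pm(z(t))$ on the arcs of $F_i^\pm$. There are at most countably many arcs, so $u$ is measurable. On a segment $[0,T']$ with $T'<T$ the trajectory lies in a compact set that does not contain the origin. There $u$ is bounded by (i), and $z$ is Lipschitz. Thus $x(t)=L^{-1}(z(t))$ is the solution of \eqref{sys} with this control, and it tends to $L^{-1}(0)=0$.
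\end{proof}

Any constraint $u\in\Omega$ satisfied by the functions $u_i^\pm$ is inherited by the control. The switching times can accumulate only at the ends of the steps.

\begin{remark}\label{growth}
Condition (E) holds whenever no solution of \eqref{sys} with the control values in use can blow up. By Gronwall's inequality it also holds if
$$|H_j(z,u_i^\pm(z))|\le c\,(1+\|z\|)\qquad\text{for } j>i,\quad z\in E_i,\quad\|z\|\ge1 .$$
Nothing is required of the growth of $H_i(z,u_i^\pm(z))$.

The argument of \cite{KSS} needs the absence of escape along its own closed-loop trajectories, which differ from ours. It is used in the proof of \cite[Lemma 3.1]{KSS}, where the existence of the whole solution is inferred from the decrease of a function of one block only.
\end{remark}

\begin{remark}
The construction can be made almost as fast as the linear chain $y^{(k)}=v$, $|v|\le d$. Let $T_*$ be the minimal time in which this chain can be brought from $\xi$ to rest. The proof of Lemma~\ref{switch} works with any piecewise $C^k$ function $r\in C^{k-1}[0,T]$ that has the stated boundary values and satisfies $\sup|r^{(k)}|<d$. Such a function exists for every $T>T_*$. Indeed, the time-optimal control is piecewise constant \cite{P}. Multiplied by $1-\delta$, it leaves a state of size $O(\delta)$ at time $T_*$. A polynomial of the form \eqref{ref} removes this state on $[T_*,T]$, with $k$-th derivative $O(\delta)$.

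The bound $\Theta_i$ on the length of a step in \cite{KSS} is the duration of one admissible motion of the same chain, so $\Theta_i\ge T_*$. We therefore recover that bound up to an arbitrarily small excess.
\end{remark}

\section{Examples}\label{ex}

\subsection{}\label{counter}
We show that (E) cannot be omitted. Consider the system
$$\dot x_1=\sin2u,\qquad \dot x_2=\sin u+x_1^2(1+x_2^2).$$
It satisfies the assumptions of Section~\ref{map} with $a=0$, $b_1=(1,0)$, $b_2=(0,1)$, $n_1=n_2=1$ and $\varphi_i=x_i$. The constants $u_1^\pm=\pm\pi/4$ and $u_2^\pm=\pm\pi/2$ satisfy (i)--(iii) with $d_1=d_2=1$.

Condition (iv) of \cite[Corollary 3.3]{KSS} holds as well. It is enough for it that some control keep the trajectory on the $i$-th discontinuity surface and annihilate $H_1,\dots,H_{i-1}$ there. Here the surfaces are $\{x_1=0\}$ and $\{0\}$, and the control $u=0$ serves for both. Thus all hypotheses of \cite[Theorem 4.1]{KSS} are fulfilled.

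Now start at $(4,0)$ with any control. Since $|\dot x_1|\le1$, we have $x_1\ge2$ for $t\le2$, as long as the solution exists. Therefore
$$\dot x_2\ge4(1+x_2^2)-1\ge1+x_2^2,$$
and $x_2(t)\ge\tan t$. Every solution blows up by the time $\pi/2<2$, so none reaches the origin. The same inequalities hold for Filippov solutions.

\subsection{}
Let $n_1,n_2\ge1$, let $g\ge0$ be any $C^1$ function of the state, and consider
$$y_1^{(n_1)}=\sin2u,\qquad y_2^{(n_2)}=\bigl(1+g(z)\cos^22u\bigr)\sin u .$$
Again take $u_1^\pm=\pm\pi/4$ and $u_2^\pm=\pm\pi/2$. On the first step $H_1=\pm1$ and $|H_2|\le1$, so (E) holds by Remark~\ref{growth}. On the second step $H_1=0$ and $H_2=\pm(1+g)$. By Theorem~\ref{main}, every point can be transferred to the origin by a control with four values, however fast $g$ grows.

\subsection{}
Condition (E) also holds for the two systems of \cite[Section 5]{KSS}, because their solutions cannot blow up under the control constraints imposed there. We make no such claim for the two-link pendulum of \cite[Section 6]{KSS}, whose equations are quadratic in the velocities.

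\end{document}
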